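# On Learning to Sample from Ferromagnetic Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether training data make it possible to generate new samples from a ferromagnetic graphical model with arbitrary external fields. Sampling such a model from its parameters is #BIS-hard, even at constant Wasserstein error per coordinate. We show that, given independent observations, quasi-polynomial time suffices. For every ferromagnetic Ising model on $p$ spins, our algorithm uses $\exp\{O(\varepsilon^{-2}\log^3(2p/\varepsilon))\}$ observations and operations, and it returns a generator with Wasserstein error $\varepsilon$ per coordinate. The parameters are unknown, and nothing is assumed about the graph, the temperature, the fields or the number of modes. The generator recombines observations in pairs along a binary tree, steered by a random field that is shared within each level. The analysis rests on an entropy inequality for this recombination and on a stability theorem for stochastic localization of ferromagnets. The result extends to bounded spins with arbitrary single-site laws.

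## 1 Introduction

Let $X=(X_1,\ldots,X_p)^T$ be a random vector whose law $\mu$ is accessible only through independent observations. To *learn to sample* from $\mu$ is to construct an efficient randomized program whose output, conditionally on the observations, has a law close to $\mu$ (Kearns et al., 1994). We study this task for the ferromagnetic models

$$\mu(\mathrm dx)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v\Big)\prod_{j=1}^p\mu_j(\mathrm dx_j),\qquad J_{uv}\ge0, \tag{1.1}$$

where the $\mu_j$ are unknown probability measures on $[-1,1]$. The leading case is the Ising model with external fields of both signs.

There are two standard approaches, and neither covers this class. One can estimate the parameters and sample from the fitted model. The sampling step is then as hard as approximately counting independent sets in bipartite graphs, the problem known as #BIS (Goldberg and Jerrum, 2007). Alternatively, one can start a Markov chain from an observation. This requires the data to cover the metastable modes, and a ferromagnet can have $\exp(p^{\Omega(1)})$ of them. It has therefore been unclear whether data make general ferromagnets any easier to sample.

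We give a quasi-polynomial algorithm for every ferromagnetic Ising model, with error measured in Wasserstein distance per coordinate. The same guarantee without data would yield a quasi-polynomial approximation scheme for #BIS. The proof has two new ingredients.

First, we analyze a generator that repeatedly exchanges clusters of coordinates between two configurations. An exchange preserves the unordered pair of values at each site, so the single-site laws cancel. We bias all exchanges at one level of a binary tree by the same small Gaussian field. An entropy calculation shows that the conditional law of a tree node then follows stochastic localization up to a second-order error. Large clusters could spoil this estimate, and we control them by adding one scalar Gaussian to every coordinate of the field. No mixing estimate is used.

Second, we prove that stochastic localization of a ferromagnet is stable under drift errors of extensive size. A mean squared error of $\kappa$ per coordinate causes a Wasserstein error of order $\sqrt\kappa\log p$ per coordinate. This is why a tree of polylogarithmic depth is enough.

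We do not obtain polynomial time or a guarantee in total variation. Both questions remain open.

### 1.1 Related Works

Ising parameters can be estimated efficiently when the width, that is, the total weight at each node, is bounded (Bresler, 2015; Klivans and Meka, 2017). Without computational constraints, $O(p^2/\varepsilon^2)$ observations suffice in total variation (Devroye et al., 2020). Daskalakis et al. (2025) give efficient estimators in that distance for several classes. These methods return a model, which still has to be sampled. For ferromagnets whose fields have a common sign, sampling is tractable by the methods of Jerrum and Sinclair (1993) and Randall and Wilson (1999). With mixed signs the problem is equivalent to #BIS (Dyer et al., 2004; Goldberg and Jerrum, 2007).

Koehler et al. (2025) learn to sample by initializing a Markov chain at the data. Their sample size grows with the number of slow eigenvalues of the chain, and their results cover Ising models with a bounded number of large interaction eigenvalues. In the other direction, Risteski and Vuong (2026) prove cryptographic hardness of learning to sample for a family of general Ising models. For arbitrary ferromagnets we know of no earlier quasi-polynomial algorithm, even when the parameters are supplied together with the data.

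Several of our tools are classical. Conditioning on unordered pairs to cancel unknown base measures appears in Liang and Qin (2000) and, for graphical models, in Yang et al. (2018). The cluster move is the two-replica move of Redner et al. (1998) and Machta et al. (2000); see also Sheffield (2005). The closest algorithm to ours is the nonlinear dynamics of Caputo and Sinclair (2024), which recombines pairs of configurations without knowing the fields. They prove fast convergence at high temperature. Their dynamics has no shared random field, and we do not need any convergence to equilibrium.

Stochastic localization is due to Eldan (2013). El Alaoui et al. (2022) use it to sample a spin glass in normalized Wasserstein distance, and Nam et al. (2022) study the same differential equation for ferromagnets on trees. General analyses of diffusion samplers, such as Chen et al. (2023), need the total squared drift error to be small. For ferromagnets we need only the error per coordinate to be small, measured along the path of the sampler.

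### 1.2 Notation

We write $\mathbf 1$ for the all-ones vector and $|x|$ for the vector of absolute values of $x$. Inequalities between vectors hold coordinatewise. For symmetric matrices, $\langle A,S\rangle=\sum_{u<v}A_{uv}S_{uv}$. The second moment matrix of a law $\nu$ is $S(\nu)=\int xx^T\nu(\mathrm dx)$, and $\mathrm{KL}(\cdot\|\cdot)$ is relative entropy. We put $a_+=\max(a,0)$. The letters $c,C,C_0,C_1$ denote positive absolute constants. Running times count arithmetic operations on reals, evaluations of elementary functions, and draws of uniform or Gaussian variables.

### 1.3 Paper Organization

The model and the loss are defined in §2, and the algorithm is given in §3. The guarantees are stated in §4, followed by open questions in §5. Appendix A proves the main results, using four lemmas that are proved in Appendix B.

## 2 Ferromagnetic Graphical Models

**Definition 2.1** (Ferromagnetic model)**.** A law $\mu$ on $[-1,1]^p$ is *ferromagnetic* if it has the form (1.1). It is a *ferromagnetic Ising model* if, in addition, every $\mu_j$ has support $\{-1,1\}$.

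The FKG inequality states that every ferromagnetic law satisfies

$$\mathrm{Cov}_\mu(X_u,X_v)\ge0\quad\text{for all }u,v \tag{2.1}$$

(Fortuin et al., 1971; Karlin and Rinott, 1980).

**Definition 2.2** (Generator and loss)**.** A *generator* is a randomized program built from the observations. We write $\widehat\mu$ for the law of its output, conditionally on the observations and on all randomness used in training. Its loss is

$$W(\widehat\mu,\mu)=\inf\ p^{-1}\,\mathbb E\|X-X'\|_1,$$

where the infimum is over couplings of $X\sim\widehat\mu$ and $X'\sim\mu$.

A small loss controls all Lipschitz statistics at once. These include statistics that depend on the data, such as the distance to the nearest observation. A generator therefore cannot succeed in general by memorizing the data.

### 2.1 Examples

**Ising Models with Arbitrary Fields:** Taking $\mu_j(x)\propto e^{\theta_jx}$ on $\{-1,1\}$ gives $\mu(x)\propto\exp(\sum_{u<v}J_{uv}x_ux_v+\theta^Tx)$ for any $\theta\in\mathbb R^p$. This includes random field Ising models and the posterior laws used in binary image restoration (Greig et al., 1989).

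**Bipartite Hard-Core Models:** Encode an independent set of a bipartite graph by $z\in\{0,1\}^p$, where $z_u=1$ means occupied on the left and $z_v=1$ means unoccupied on the right. Each edge imposes the constraint $z_u\le z_v$. This constraint is the limit of the ferromagnetic factor $\exp\{-Lz_u(1-z_v)\}$ as $L\to\infty$.

**Mixed Variables:** The measures $\mu_j$ may be discrete at some sites and continuous at others. They need not be smooth or unimodal.

## 3 Generation and Training

### 3.1 A Field-Free Crossover Step

Let $x,x'\in[-1,1]^p$, let $A$ be a symmetric nonnegative matrix, and let $\xi\in\mathbb R^p$. The random vector $V=\mathrm{Cross}(x,x';A,\xi)$ is produced as follows.

1. Set $z=(x+x')/2$ and $\sigma=(x-x')/2$.
2. Join each pair $u<v$ by a bond, independently, with probability $1-\exp\{-4A_{uv}(\sigma_u\sigma_v)_+\}$. The connected components of $\{j:\sigma_j\ne0\}$ are called *clusters*.
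3. For each cluster $D$, independently draw a sign $s_D\in\{-1,1\}$ with mean $\tanh b_D$, where
$$b_D=2\sum_{j\in D}|\sigma_j|\,\xi_j. \tag{3.1}$$
4. Set $V_j=z_j+s_D|\sigma_j|$ for $j\in D$, and set $V_j=z_j$ when $\sigma_j=0$.

Bonds only join sites at which $\sigma$ has the same sign. Thus $V$ copies each cluster from one of its two parents. The step does not involve the measures $\mu_j$, and it takes $O(p^2)$ operations.

### 3.2 Guided Crossover Algorithm

Fix a tuning parameter $\eta$ such that $1/\eta$ is a positive integer. Define the time grid

$$t_0=0,\qquad \delta_k=\eta\max(t_{k-1},1/p),\qquad t_k=t_{k-1}+\delta_k. \tag{3.2}$$

Let $K$ be the first index with $t_K\ge1/\eta$, and put $T=t_K$. Then $t_{1/\eta}=1/p$, $T\le2/\eta$ and

$$K\le4\eta^{-1}\log(2p/\eta). \tag{3.3}$$

The generator stores $2^K$ observations, which we call *leaves*. For each level $k$ it also stores a list of coupling matrices $A^{k,1},\ldots,A^{k,R}$.

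**Algorithm 1** Guided crossover generator

1. Start from the $2^K$ leaves.
2. For $k=1,\ldots,K$:
   - Draw $A_k$ uniformly from list $k$. Independently draw $g_k\sim N(0,\delta_kI)$ and $\zeta_k\sim N(0,1)$, and set $\xi_k=g_k+\delta_k\zeta_k\mathbf 1$.
   - Group the current vectors into consecutive pairs. Replace each pair $(x,x')$ by $\mathrm{Cross}(x,x';A_k,\xi_k)$, using independent bonds and signs for different pairs.
3. Output the remaining vector.

We call $(A_k,g_k,\zeta_k)$ the *seed* of level $k$. It is shared by all pairs at that level, so the vectors become more alike as $k$ grows. The proof shows that the output is, up to a small error, a function of the seeds that does not depend on the leaves.

### 3.3 Training the Couplings

The lists are built by projected online gradient descent (Zinkevich, 2003). As in contrastive divergence (Hinton, 2002), a coupling is lowered when a crossover raises the corresponding correlation. We do not claim that the resulting matrices estimate $J$. Given a bound $\Lambda\ge1$, set

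$$R=\lceil\Lambda^2p^4\eta^{-4}\rceil,\qquad \gamma=\Lambda/(2\sqrt R).$$

**Algorithm 2** Training

1. For $k=1,\ldots,K$, set $A^{k,1}=0$ and repeat the following for $i=1,\ldots,R$:
   - Take $2^k$ fresh observations and fresh seeds. Run levels $1,\ldots,k-1$ of Algorithm 1 to obtain two vectors $X,X'$.
   - Draw a fresh $\xi_k$, and let $V=\mathrm{Cross}(X,X';A^{k,i},\xi_k)$.
   - Put $\Gamma^{k,i}=VV^T-XX^T$. Obtain $A^{k,i+1}$ by clipping each entry of $A^{k,i}-\gamma\Gamma^{k,i}$ to $[0,\Lambda]$.
2. Store the lists, and store $2^K$ further fresh observations as leaves.

Training uses $n\le3R\,2^K$ observations and $O(p^2n)$ operations. One draw from the generator takes $O(p^22^K)$ operations.

## 4 Theoretical Properties

We state the learning guarantees first and then the stability theorem on which they depend.

### 4.1 Theoretical Results for Learning to Sample

**Theorem 4.1** (Accuracy of the generator)**.** Let $\mu$ be ferromagnetic with $\max_{u<v}J_{uv}\le\Lambda$. The generator produced by Algorithms 1 and 2 satisfies

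$$\mathbb E\,W(\widehat\mu,\mu)\le C\sqrt\eta\,\log(2p/\eta).$$

In particular, for $\varepsilon\in(0,1)$, expected loss at most $\varepsilon$ is attained with

$$\Lambda^2\exp\{C\varepsilon^{-2}\log^3(2p/\varepsilon)\}$$

observations and operations.

The cost is polynomial in the coupling strength and does not depend on the single-site laws. For binary spins the bound on the couplings can be dropped.

**Theorem 4.2** (All ferromagnetic Ising models)**.** There is an algorithm that receives only $p$, $\varepsilon\in(0,1)$ and independent observations, and that has the following property. For every ferromagnetic Ising model $\mu$ on $p$ spins, it returns a generator with $\mathbb E\,W(\widehat\mu,\mu)\le\varepsilon$. The number of observations, the training time and the time per generated sample are all at most

$$\exp\{C\varepsilon^{-2}\log^3(2p/\varepsilon)\}.$$

**Remark 4.3.** Theorem 4.2 is uniform in the parameters, so it passes to limits in total variation. It therefore covers the hard-core model on every bipartite graph at every fugacity. To obtain a guarantee with probability $1-\delta$, train $O(\varepsilon^{-2}\log(2/\delta))$ independent generators and mix them uniformly. Convexity of $W$ and Hoeffding's inequality then give loss at most $2\varepsilon$.

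The next result shows what it would take to dispense with the observations.

**Proposition 4.4** (Sampling from parameters)**.** Suppose a randomized algorithm, given the parameters of any ferromagnetic Ising model, samples from it with $W$-error at most $1/10$ in quasi-polynomial time. Then #BIS has a randomized approximation scheme that runs in quasi-polynomial time.

To our knowledge, no such approximation scheme is known.

### 4.2 Theoretical Results for Stochastic Localization

For $t\ge0$ and $y\in\mathbb R^p$, define

$$\mu_{t,y}(\mathrm dx)=\frac{\exp(y^Tx-t\|x\|_2^2/2)}{Z(t,y)}\,\mu(\mathrm dx),\qquad m(t,y)=\int x\,\mu_{t,y}(\mathrm dx),$$

where $Z(t,y)$ is the normalizing constant. The law $\mu_{t,y}$ is again ferromagnetic, and $\nabla_ym$ is its covariance matrix. By (2.1),

$$0\le\partial m_u/\partial y_v\le1\quad\text{for all }u,v. \tag{4.1}$$

Let $B$ be a standard Brownian motion in $\mathbb R^p$ with respect to a filtration $(\mathcal G_t)$. Let $Y^*$ be the unique strong solution of

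$$\mathrm dY^*_t=m(t,Y^*_t)\,\mathrm dt+\mathrm dB_t,\qquad Y^*_0=0. \tag{4.2}$$

We use the following standard description of this process (El Alaoui and Montanari, 2022). Fix $t>0$ and draw $X^*$ from $\mu_{t,Y_t^*}$. Then

$$X^*\sim\mu\qquad\text{and}\qquad X^*-Y^*_t/t\sim N(0,I/t). \tag{4.3}$$

**Theorem 4.5** (Stability under extensive errors)**.** Let $\mu$ be ferromagnetic and let $T\ge1/p$. Suppose that

$$\mathrm dY_t=\{m(t,Y_t)+\Delta_t\}\,\mathrm dt+\mathrm dB_t,\qquad Y_0=0, \tag{4.4}$$

where $\Delta$ is bounded and progressively measurable. If $\int_0^t\mathbb E\|\Delta_s\|_2^2\,\mathrm ds\le\kappa pt$ for all $t\in[1/p,T]$, then

$$\frac{\mathbb E\|Y_T-Y_T^*\|_1}{pT}\le\sqrt\kappa\,\{8+4\log(pT)\}.$$

The Lipschitz constant of the drift can be of order $p$, so Grönwall's inequality alone would give a factor $e^{pT}$. Theorem 4.5 replaces this factor by a logarithm at every temperature.

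## 5 Conclusion

Every ferromagnetic Ising model has a generator that can be learned from observations in quasi-polynomial time, with any fixed Wasserstein error per coordinate. The observations supply the relative weights of competing phases, and pairwise crossover transfers these weights to new configurations. Three questions remain. Can the running time be made polynomial? Can the sample size be made polynomial while the time stays quasi-polynomial? Does a similar result hold in total variation?

## A Proof of the Main Results

### A.1 Proof of Theorem 4.1

The proof uses four lemmas. Let

$$\psi(b)=b\tanh b-\log\cosh b,$$

which is the relative entropy of a sign with mean $\tanh b$ with respect to a fair sign. The first lemma bounds the entropy cost of one crossover.

**Lemma A.1.** Let $X,X'$ be independent with common law $\nu$, where $\mathrm{KL}(\nu\|\mu)<\infty$. Fix $A\ge0$, and let $\nu^\xi$ be the law of $\mathrm{Cross}(X,X';A,\xi)$. Then $\bar\nu=(\nu^\xi+\nu^{-\xi})/2$ has the same one-dimensional marginals as $\nu$, and

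$$\frac{\mathrm{KL}(\nu^\xi\|\mu)+\mathrm{KL}(\nu^{-\xi}\|\mu)}2\le\mathrm{KL}(\nu\|\mu)+\frac12\,\mathbb E\sum_D\psi(b_D)+\langle A-J,S(\bar\nu)-S(\nu)\rangle.$$

*Proof.* See §B.1. □

Let $X^{(k)}$ be a vector present after level $k$ of Algorithm 1. Let $\nu_k$ be its conditional law given the lists and the seeds. We do *not* condition on the leaves here. Thus $\nu_0=\mu$, and $\nu_k$ depends only on the seeds of levels $1,\ldots,k$. The two parents of $X^{(k)}$ use disjoint leaves and disjoint internal randomness, so they are conditionally independent with law $\nu_{k-1}$. The second lemma says that training makes the last term in Lemma A.1 small.

**Lemma A.2.** For every $k$, we have $\mathbb E\langle A_k-J,S(\nu_k)-S(\nu_{k-1})\rangle\le\eta^2$.

*Proof.* See §B.2. □

The third lemma is a scalar inequality that holds for clusters of every size.

**Lemma A.3.** Let $0\le\alpha\le\beta$ and $b\sim N(0,4\alpha+4\beta^2)$. Then

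$$\tfrac12\mathbb E\psi(b)+\alpha-2\alpha\,\mathbb E\,\mathrm{sech}^2b\le C_0\cdot2\beta^2\,\mathbb E\,\mathrm{sech}^2b.$$

*Proof.* See §B.3. □

The last lemma transfers the Gaussian property (4.3) to a perturbed process.

**Lemma A.4.** Let $Y$ solve (4.4) and fix $t>0$. Let $\nu$ be a $\mathcal G_t$-measurable random law on $[-1,1]^p$, and let $X$ have conditional law $\nu$ given $\mathcal G_t$. Put

$$\mathcal E=\mathbb E\,\mathrm{KL}(\nu\|\mu_{t,Y_t})+\frac12\int_0^t\mathbb E\|\Delta_s\|_2^2\,\mathrm ds.$$

Then

$$\mathbb E\Big(\mathbb E\big[\mathbf 1^T(X-Y_t/t)\mid\mathcal G_0\big]^2\Big)\le\frac{2p\mathcal E}t,\qquad \mathbb E\|X-Y_t/t\|_2^2\le\frac{4\mathcal E+2p}t.$$

*Proof.* See §B.4. □

**Step (i): The comparison process.** Realize the Gaussian seeds as $g_k=B_{t_k}-B_{t_{k-1}}$. Here $B$ is a Brownian motion independent of the data, the training and the other seeds. Let $\mathcal G_0$ be generated by the lists and by all the $A_k$ and $\zeta_k$. Let $\mathcal G_t$ be generated by $\mathcal G_0$ and $(B_s)_{s\le t}$.

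Write $a_k$ for the mean of $\nu_k$. Each $\xi_k$ is symmetric and independent of $A_k$ and of the earlier seeds. By Lemma A.1, $(a_k)$ is therefore a martingale when the seeds are revealed one level at a time. For the same reason,

$$\mathbb E\int\|x\|_2^2\,\nu_k(\mathrm dx)=\int\|x\|_2^2\,\mu(\mathrm dx)=:s_0.$$

Define $Y$ by $Y_0=0$ and $\mathrm dY_t=a_{k-1}\mathrm dt+\mathrm dB_t$ on $[t_{k-1},t_k)$. This is an instance of (4.4) with $\Delta_t=a_{k-1}-m(t,Y_t)$. The algorithm never computes $Y$. Our aim is to bound

$$\mathcal E_k=\mathbb E\,\mathrm{KL}(\nu_k\|\mu_{t_k,Y_{t_k}})+\frac12\int_0^{t_k}\mathbb E\|\Delta_s\|_2^2\,\mathrm ds.$$

Lemma A.1 and induction show that $\mathrm{KL}(\nu_k\|\mu)$ is bounded, so all expectations below are finite.

Direct differentiation gives $\nabla_y\log Z=m$ and $\partial_t\log Z+\frac12\mathrm{tr}\,\nabla_y^2\log Z=-\|m\|_2^2/2$. Itô's formula then yields

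$$\mathbb E\log Z(t_k,Y_{t_k})=\frac12\sum_{l\le k}\delta_l\,\mathbb E\|a_{l-1}\|_2^2-\frac12\int_0^{t_k}\mathbb E\|\Delta_s\|_2^2\,\mathrm ds.$$

Substituting the density of $\mu_{t,y}$ into the definition of $\mathcal E_k$, we obtain

$$\mathcal E_k=\mathbb E\,\mathrm{KL}(\nu_k\|\mu)-\mathbb E\,Y_{t_k}^Ta_k+\frac{t_ks_0}2+\frac12\sum_{l\le k}\delta_l\,\mathbb E\|a_{l-1}\|_2^2. \tag{A.1}$$

**Step (ii): The cost of one level.** Consider the crossover that produces $X^{(k)}$. Its vectors $z,\sigma$ and its clusters are independent of $(g_k,\zeta_k)$. For a cluster $D$, put

$$\alpha_D=\delta_k\sum_{j\in D}\sigma_j^2,\qquad \beta_D=\delta_k\sum_{j\in D}|\sigma_j|.$$

Since $|\sigma_j|\le1$, we have $\alpha_D\le\beta_D$. Conditionally on $\sigma$ and the clusters, $b_D\sim N(0,4\alpha_D+4\beta_D^2)$. Its covariance with $\sum_{j\in D}|\sigma_j|g_{k,j}$ is $2\alpha_D$, and its covariance with $\zeta_k$ is $2\beta_D$. Gaussian integration by parts gives

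$$\mathbb E\,g_k^Ta_k=\mathbb E\sum_D2\alpha_D\,\mathrm{sech}^2b_D,\qquad \delta_k\,\mathbb E[\zeta_k\mathbf 1^Ta_k]=\mathbb E\sum_D2\beta_D^2\,\mathrm{sech}^2b_D. \tag{A.2}$$

Because the parents are conditionally independent with law $\nu_{k-1}$,

$$\mathbb E\sum_D\alpha_D=\delta_k\,\mathbb E\|\sigma\|_2^2=\frac{\delta_k}2\big(s_0-\mathbb E\|a_{k-1}\|_2^2\big). \tag{A.3}$$

By the martingale property,

$$\mathbb E\,Y_{t_k}^Ta_k-\mathbb E\,Y_{t_{k-1}}^Ta_{k-1}=\delta_k\,\mathbb E\|a_{k-1}\|_2^2+\mathbb E\,g_k^Ta_k. \tag{A.4}$$

Averaging Lemma A.1 over the symmetric vector $\xi_k$ and applying Lemma A.2 gives

$$\mathbb E\,\mathrm{KL}(\nu_k\|\mu)-\mathbb E\,\mathrm{KL}(\nu_{k-1}\|\mu)\le\frac12\,\mathbb E\sum_D\psi(b_D)+\eta^2. \tag{A.5}$$

Inserting (A.2)–(A.5) into (A.1), we find

$$\mathcal E_k-\mathcal E_{k-1}\le\eta^2+\mathbb E\sum_D\Big\{\tfrac12\psi(b_D)+\alpha_D-2\alpha_D\,\mathrm{sech}^2b_D\Big\}\le\eta^2+C_0\,\delta_k\,\mathbb E[\zeta_k\mathbf 1^Ta_k].$$

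The last inequality uses Lemma A.3 and (A.2). Define $q_k=\sum_{l\le k}\delta_l\,\mathbb E[\zeta_l\mathbf 1^Ta_l]$, with $q_0=0$. We have $\mathcal E_0=0$, and (3.2) gives $\eta^2\le\eta p\delta_k$. Summing over levels,

$$\mathcal E_k\le C_0q_k+\eta pt_k. \tag{A.6}$$

**Step (iii): Bounding $q_k$.** Let $\bar q=\max_{1\le k\le K}q_k/(pt_k)$, and let $k$ attain the maximum. We show that $\bar q\le C\eta$.

Suppose first that $k\le1/\eta$. For $l\le k$ we have $\delta_l=\eta/p$. By (A.2), $q_l-q_{l-1}\le2(p\delta_l)^2=2\eta p\delta_l$. Hence $\bar q\le2\eta$.

Now suppose that $k>1/\eta$, and put $r=\sum_{l\le k}\delta_l\zeta_l$. This variable is $\mathcal G_0$-measurable. Since $\delta_l\le\eta t_k$ for $l\le k$, it satisfies $\mathbb Er^2\le\eta t_k^2$. The martingale property gives $\mathbb E[r\,\mathbf 1^Ta_l]=q_l$ for $l\le k$. Also, $r$ is independent of $B$. Therefore

$$\mathbb E\big[r\,\mathbf 1^T(X^{(k)}-Y_{t_k}/t_k)\big]=q_k-\frac1{t_k}\sum_{l\le k}\delta_lq_{l-1}\ge\frac{\bar q\,pt_k}2,$$

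where we used $q_{l-1}\le\bar q\,pt_{l-1}$ and $\sum_{l\le k}\delta_lt_{l-1}\le t_k^2/2$. By Cauchy–Schwarz, Lemma A.4 and (A.6), the left side is at most

$$(\eta t_k^2)^{1/2}(2p\mathcal E_k/t_k)^{1/2}\le pt_k\{2\eta(C_0\bar q+\eta)\}^{1/2}.$$

Thus $\bar q^2\le8\eta(C_0\bar q+\eta)$, which implies $\bar q\le(8C_0+3)\eta$.

In both cases, (A.6) gives

$$\mathcal E_k\le C_1\eta\,pt_k\quad\text{for all }k\le K. \tag{A.7}$$

**Step (iv): Coupling with a fresh sample.** For every $t\in[1/p,T]$ there is a grid point in $[t,2t]$. By (A.7), Theorem 4.5 therefore applies with $\kappa=4C_1\eta$. Let $Y^*$ solve (4.2) with the same $B$, and draw $X^*$ from $\mu_{T,Y_T^*}$ using fresh randomness. Lemma A.4, Theorem 4.5 and (4.3) give, respectively,

$$\begin{aligned}
p^{-1}\mathbb E\|X^{(K)}-Y_T/T\|_1&\le(4C_1\eta+2/T)^{1/2},\\
p^{-1}\mathbb E\|Y_T/T-Y_T^*/T\|_1&\le(4C_1\eta)^{1/2}\{8+4\log(pT)\},\\
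p^{-1}\mathbb E\|Y_T^*/T-X^*\|_1&\le T^{-1/2}.
\end{aligned}$$

The vector $X^*$ depends only on $B$ and the fresh randomness. It is therefore independent of the training and of the leaves. Conditionally on these, $X^*$ has law $\mu$ and $X^{(K)}$ has law $\widehat\mu$. Since $1/\eta\le T\le2/\eta$,

$$\mathbb E\,W(\widehat\mu,\mu)\le p^{-1}\mathbb E\|X^{(K)}-X^*\|_1\le C\sqrt\eta\,\log(2p/\eta).$$

For the second claim, take $1/\eta=\lceil C'\varepsilon^{-2}\log^2(2p/\varepsilon)\rceil$ with a sufficiently large absolute constant $C'$. The bounds on observations and operations follow from (3.3) and §3.3. □

### A.2 Proof of Theorem 4.5

Let $Y^+$ and $Y^-$ solve

$$\mathrm dY_t^\pm=\{m(t,Y_t^\pm)\pm|\Delta_t|\}\,\mathrm dt+\mathrm dB_t,\qquad Y_0^\pm=0,$$

with the same $\Delta$ and $B$ as in (4.4). Along each path, $f=Y^+-Y$ solves

$$f'(t)=H(t)f(t)+|\Delta_t|-\Delta_t,\qquad f(0)=0,$$

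where $H(t)$ is the average of $\nabla_ym(t,\cdot)$ over the segment from $Y_t$ to $Y_t^+$. By (4.1), $H(t)$ is bounded and entrywise nonnegative. Every Picard iterate started from zero is then nonnegative, so $f\ge0$. The same argument applied to the other three differences shows that both $Y$ and $Y^*$ lie between $Y^-$ and $Y^+$. Hence

$$\mathbb E\|Y_T-Y_T^*\|_1\le\varphi(T),\qquad\text{where }\varphi(t)=\mathbb E\,\mathbf 1^T(Y_t^+-Y_t^-).$$

Put $h(t)=\int_0^t\mathbb E\|\Delta_s\|_1\,\mathrm ds$. By Cauchy–Schwarz, $h(t)\le\sqrt\kappa\,pt$ on $[1/p,T]$. For almost every $t$,

$$\varphi'(t)=\mathbb E\,\mathbf 1^T\{m(t,Y_t^+)-m(t,Y_t^-)\}+2h'(t). \tag{A.8}$$

By (4.1), the first term on the right is at most $p\varphi(t)$. Grönwall's inequality on $[0,1/p]$ gives

$$\varphi(1/p)\le2e\,h(1/p)\le2e\sqrt\kappa.$$

For $t\ge1/p$ we use a different bound. Apply Lemma A.4 to $Y^\pm$ with $\nu=\mu_{t,Y_t^\pm}$, so that $\mathcal E\le\kappa pt/2$. This gives

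$$\big|\mathbb E\,\mathbf 1^T\{m(t,Y_t^\pm)-Y_t^\pm/t\}\big|\le\sqrt\kappa\,p.$$

By (A.8), $\varphi'(t)\le\varphi(t)/t+2\sqrt\kappa\,p+2h'(t)$. Equivalently,

$$\Big(\frac{\varphi(t)}t\Big)'\le\frac{2\sqrt\kappa\,p+2h'(t)}t.$$

Integration by parts shows that $\int_{1/p}^Th'(t)t^{-1}\mathrm dt\le\sqrt\kappa\,p\{1+\log(pT)\}$. Consequently

$$\varphi(T)/T\le\sqrt\kappa\,p\,\{2e+2+4\log(pT)\}.$$

Since $2e+2<8$, the theorem follows. □

### A.3 Proof of Theorem 4.2

We first show that, for every $\Lambda>0$, there is a ferromagnetic Ising model $\mu'$ with couplings at most $\Lambda$ such that

$$\mathrm{TV}(\mu,\mu')\le2^pe^{-\Lambda}. \tag{A.9}$$

We use the cut representation of Greig et al. (1989). Put $z_j=(1+x_j)/2$, and add a source with $z=1$ and a sink with $z=0$. Then $\mu$ is proportional to

$$w(z)=\exp\Big\{-\sum_{u\ne v}c_{uv}z_u(1-z_v)\Big\}$$

for some capacities $c_{uv}\ge0$. The fields correspond to arcs from the source or to the sink.

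Replace the capacities by the residual capacities of a maximum flow. Every cut then decreases by the same amount, so $\mu$ is unchanged. By the max-flow min-cut theorem, we now have $\max_zw(z)=1$.

Define $w'$ in the same way from the capacities $\min(c_{uv},\Lambda)$, and let $\mu'\propto w'$. The couplings of $\mu'$ lie in $[0,\Lambda/2]$. We have $w'\ge w$, and $w'(z)\ne w(z)$ implies $w'(z)\le e^{-\Lambda}$. Hence

$$\mathrm{TV}(\mu,\mu')\le\frac{\sum_z\{w'(z)-w(z)\}}{\sum_zw'(z)}\le2^pe^{-\Lambda},$$

which is (A.9).

Now run Algorithm 2 with $\Lambda=100(p+K)$. Since $p\le\Lambda$ and $1/\eta\le K\le\Lambda$, it uses $n\le6\cdot2^K\Lambda^{10}$ observations. By (A.9),

$$\mathrm{TV}(\mu^{\otimes n},\mu'^{\otimes n})\le6\Lambda^{10}2^{p+K}e^{-\Lambda}\le1/\Lambda\le\eta.$$

The loss $W$ is at most twice the total variation distance, and in particular at most $2$. Applying Theorem 4.1 to $\mu'$ therefore gives

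$$\mathbb E\,W(\widehat\mu,\mu)\le C\sqrt\eta\,\log(2p/\eta)+4\eta.$$

Choosing $\eta$ as at the end of §A.1 completes the proof. □

### A.4 Proof of Proposition 4.4

Consider a bipartite graph with $N$ vertices and $I$ independent sets. Encode it by the constraints $z_u\le z_v$ of §2.1. Add binary variables $w_1,\ldots,w_{19N}$, with the constraints $z_j\le w_1$ and $w_i\le w_1\le w_i$ for all $i,j$. For an integer $k\in[-1,N+1]$, give each valid configuration the weight $e^{-kw_1}$. Then

$$\mathbb P(w_1=1)=\pi_k:=I/(I+e^k).$$

Replace each constraint $z\le z'$ by the factor $\exp\{-100Nz(1-z')\}$. This yields a ferromagnetic Ising model on $20N$ spins, and it changes the law by less than $0.01$ in total variation.

A sampler with $W$-error $1/10$ changes the expected fraction of ones among the $w_i$ by at most $1/19$. With polynomially many calls we can therefore estimate every $\pi_k$ to within $0.1$, with high probability. Let $k$ be the largest integer whose estimate is at least $1/2$. It exists and is at most $N$, because $\pi_{-1}>0.7$ and $\pi_{N+1}<0.3$. Then $\pi_k\ge0.4$ and $\pi_{k+1}\le0.6$, so

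$$\tfrac23e^k\le I\le\tfrac32e^{k+1}.$$

Apply this constant-factor approximation to $O(1/\varepsilon)$ disjoint copies of the graph and take a root. The result approximates $I$ within a factor $1+\varepsilon$. □

## B Proof of the Auxiliary Results

### B.1 Proof of Lemma A.1

Let $V$ be the output of the crossover, and put $V'=X+X'-V$. The vector $V'$ is obtained by reversing all the signs $s_D$, so its law is $\nu^{-\xi}$. At each site, $(V_j,V_j')$ is a permutation of $(X_j,X_j')$. This proves the claim about marginals.

Let $\lambda$ be the law (1.1) with $A$ in place of $J$ and with the same measures $\mu_j$. Let $\omega$ denote the set of bonds. Let $Q$ be the law that $(X,X',\omega)$ would have if the parents were drawn from $\lambda\otimes\lambda$. Such a triple is determined by $G=(z,|\sigma|,\omega)$ together with one sign per cluster.

We claim that under $Q$, conditionally on $G$, the cluster signs are independent and fair. The measure $\prod_j(\mu_j\otimes\mu_j)$ is invariant under exchanging $x_j$ and $x_j'$ at any site. Moreover,

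$$x_ux_v+x_u'x_v'=2z_uz_v+2\sigma_u\sigma_v.$$

Given $(z,|\sigma|)$, the signs $\tau_j$ of the nonzero $\sigma_j$ thus have a law proportional to $\exp(\sum_{u<v}2A_{uv}|\sigma_u\sigma_v|\tau_u\tau_v)$. Put $\pi_{uv}=1-\exp(-4A_{uv}|\sigma_u\sigma_v|)$. The factor for the pair $(u,v)$ is proportional to $1-\pi_{uv}+\pi_{uv}\mathbb I\{\tau_u=\tau_v\}$. As in Edwards and Sokal (1988), the joint weight of $(\tau,\omega)$ is therefore proportional to

$$\prod_{uv\in\omega}\pi_{uv}\,\mathbb I\{\tau_u=\tau_v\}\prod_{uv\notin\omega}(1-\pi_{uv}).$$

For fixed $\omega$, this weight is the same for all $\tau$ that are constant on clusters, which proves the claim.

Now draw the parents from $\nu\otimes\nu$. The triple $(X,X',\omega)$ has relative entropy $2\,\mathrm{KL}(\nu\|\lambda)$ with respect to $Q$. By data processing, the relative entropy of the law of $G$ is no larger. The triple $(V,V',\omega)$ has the same $G$, and its cluster signs are the $s_D$. The chain rule gives

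$$\mathrm{KL}\big(\mathrm{Law}(V,V',\omega)\,\|\,Q\big)\le2\,\mathrm{KL}(\nu\|\lambda)+\mathbb E\sum_D\psi(b_D).$$

Discard $\omega$ and use superadditivity of relative entropy with respect to the product $\lambda\otimes\lambda$. This shows that the left side is at least $\mathrm{KL}(\nu^\xi\|\lambda)+\mathrm{KL}(\nu^{-\xi}\|\lambda)$.

Finally, every law $\rho$ satisfies

$$\mathrm{KL}(\rho\|\mu)=\mathrm{KL}(\rho\|\lambda)+\langle A-J,S(\rho)\rangle+\text{const},$$

where the constant does not depend on $\rho$. Applying this identity to $\nu$, $\nu^\xi$ and $\nu^{-\xi}$ proves the lemma. □

### B.2 Proof of Lemma A.2

Fix $k$ and condition on the lists of the earlier levels. Let $F(A)$ be the expectation of $S(\nu_k)-S(\nu_{k-1})$ when the matrix $A$ is used at level $k$. Iteration $i$ of Algorithm 2 uses fresh observations and seeds. Hence the conditional mean of $\Gamma^{k,i}$ given the past is $F(A^{k,i})$. Since $A_k$ is uniform on list $k$,

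$$\mathbb E\langle A_k-J,S(\nu_k)-S(\nu_{k-1})\rangle=\frac1R\,\mathbb E\sum_{i=1}^R\langle A^{k,i}-J,\Gamma^{k,i}\rangle.$$

Clipping does not increase the distance to $J_{uv}\in[0,\Lambda]$, and $|\Gamma^{k,i}_{uv}|\le2$. Therefore

$$2\gamma\,(A^{k,i}_{uv}-J_{uv})\Gamma^{k,i}_{uv}\le(A^{k,i}_{uv}-J_{uv})^2-(A^{k,i+1}_{uv}-J_{uv})^2+4\gamma^2.$$

Summing over $i$, each pair $u<v$ contributes at most $\Lambda^2/(2\gamma)+2\gamma R=2\Lambda\sqrt R$. There are fewer than $p^2/2$ pairs. The expectation is thus at most $\Lambda p^2/\sqrt R\le\eta^2$. □

### B.3 Proof of Lemma A.3

We have $\psi\le\log2$. Since $\psi'(b)=b\,\mathrm{sech}^2b$, we also have $\psi(b)\le b^2/2$. In addition, $\mathrm{sech}^2b\ge1-b^2$.

If $\beta\le1$, then $\mathbb Eb^2\le8\beta$. The left side of the lemma is then at most

$$(\alpha+\beta^2)+\alpha-2\alpha+16\alpha\beta\le17\beta^2.$$

If $\beta>1$, the left side is at most $(\log2)/2+\alpha\le2\beta$. In both cases it is at most $17\beta^2/\max(1,\beta)$.

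The standard deviation of $b$ is at most $\sqrt8\max(1,\beta)$. Hence

$$\mathbb E\,\mathrm{sech}^2b\ge\mathrm{sech}^2(1)\,\mathbb P(|b|\le1)\ge c/\max(1,\beta).$$

The lemma follows with $C_0=17/(2c)$. □

### B.4 Proof of Lemma A.4

Work conditionally on $\mathcal G_0$. Change the probability measure by the density

$$\exp\Big(-\int_0^t\Delta_s^T\mathrm dB_s-\frac12\int_0^t\|\Delta_s\|_2^2\,\mathrm ds\Big),$$

which has mean one because $\Delta$ is bounded. By Girsanov's theorem and uniqueness for (4.2), $Y_t$ has the law of $Y_t^*$ under the new measure. Data processing then gives

$$\mathrm{KL}\big(\mathrm{Law}(Y_t\mid\mathcal G_0)\,\|\,\mathrm{Law}(Y_t^*)\big)\le\frac12\,\mathbb E\Big[\int_0^t\|\Delta_s\|_2^2\,\mathrm ds\ \Big|\ \mathcal G_0\Big].$$

Let $P$ be the law of the pair $(X^*,Y_t^*)$ in (4.3), and put $L=\mathrm{KL}(\mathrm{Law}(X,Y_t\mid\mathcal G_0)\,\|\,P)$. The chain rule and convexity of relative entropy show that $\mathbb EL\le\mathcal E$.

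For a function $f$ of $(x,y)$, the Gibbs variational inequality states that

$$\mathbb E[f(X,Y_t)\mid\mathcal G_0]\le L+\log\int e^f\,\mathrm dP.$$

By (4.3), $x-y/t$ has law $N(0,I/t)$ under $P$. Taking $f=\theta\,\mathbf 1^T(x-y/t)$ and optimizing over $\theta\in\mathbb R$ gives

$$\mathbb E\big[\mathbf 1^T(X-Y_t/t)\mid\mathcal G_0\big]^2\le2pL/t.$$

Taking $f=t\|x-y/t\|_2^2/4$, for which $\int e^f\mathrm dP=2^{p/2}$, gives

$$\mathbb E\big[\|X-Y_t/t\|_2^2\mid\mathcal G_0\big]\le(4L+2p)/t.$$

Taking expectations proves both claims. □

## References

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

Caputo, P. and Sinclair, A. (2024). Nonlinear dynamics for the Ising model. *STOC*.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. R. (2023). Sampling is as easy as learning the score. *ICLR*.

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Estimating Ising models in total variation distance. arXiv:2511.21008.

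Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics* 14.

Dyer, M., Goldberg, L. A., Greenhill, C. and Jerrum, M. (2004). The relative complexity of approximate counting problems. *Algorithmica* 38.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D* 38.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68.

El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.

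Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* 22.

Goldberg, L. A. and Jerrum, M. (2007). The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing* 16.

Greig, D. M., Porteous, B. T. and Seheult, A. H. (1989). Exact maximum a posteriori estimation for binary images. *Journal of the Royal Statistical Society, Series B* 51.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* 14.

Jerrum, M. and Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing* 22.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* 10.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E. and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

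Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

Koehler, F., Lee, H. and Vuong, T.-D. (2025). Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B* 62.

Machta, J., Newman, M. E. J. and Chayes, L. B. (2000). Replica-exchange algorithm and results for the three-dimensional random field Ising model. *Physical Review E* 62.

Nam, D., Sly, A. and Zhang, L. (2022). Ising model on trees and factors of IID. *Communications in Mathematical Physics* 389.

Randall, D. and Wilson, D. (1999). Sampling spin configurations of an Ising system. *SODA*.

Redner, O., Machta, J. and Chayes, L. (1998). Graphical representations and cluster algorithms for critical points with fields. *Physical Review E* 58.

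Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Sheffield, S. (2005). Random surfaces. *Astérisque* 304.

Yang, Z., Ning, Y. and Liu, H. (2018). On semiparametric exponential family graphical models. *Journal of Machine Learning Research* 19.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
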